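# Exact Learning Rates of Regularized Regression in Uniformly Convex Reproducing Kernel Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case learning rate of regularized least squares regression in $q$-uniformly convex reproducing kernel Banach spaces (RKBSs). The result covers every $q\ge2$, every covering exponent $s$, and every polynomial decay of the $K$-functional, and it includes the case in which nothing is assumed about covering numbers. The rate has a positive power of $\log m$ when $2=s<q$ and a negative one when $q\le s<\infty$. The matching lower bounds hold on one fixed space for each pair $(q,s)$, simultaneously for all values of the regularization parameter.

## 1. Introduction

Reproducing kernel Banach spaces [2] extend kernel methods to norms that do not come from an inner product. A basic question is how the geometry and the capacity of such a space together govern the speed of learning.

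Let $X$ be a compact metric space, and let $z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge3$, be an i.i.d. sample from a distribution $\rho$ on $X\times[-M,M]$. Denote the marginal by $\rho_X$ and the regression function by $f_\rho(x)=E(y\mid x)$. Given an RKBS $(\mathcal B,\|\cdot\|)$ and $\lambda>0$, we study the scheme

$$f_z=f_{z,\lambda}:=\arg\min_{f\in\mathcal B}\Big\{\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\frac\lambda q\|f\|^q\Big\}.\tag{1}$$

We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$ and measure the approximation error by

$$D_q(f_\rho,\lambda)=\inf_{f\in\mathcal B}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|^q\big\}.$$

Sheng and Ye [1, Theorems 3 and 4] bounded $\|f_z-f_\rho\|_\rho$ for $q$-uniformly convex $\mathcal B$, in terms of $D_q$ and the covering exponent $s$. The problem was taken up again in [3], whose text we have not been able to consult. Combettes, Salzo and Villa [4] proved consistency through the Rademacher type of the dual space. Joseph and Rajan [5] carried the method of [1] over to inverse problems. Schölpple, Liu and Steinwart [6] obtained general oracle inequalities in RKBSs, which give minimax rates in some cases.

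More is known in Hilbert spaces. Suppose $D_2(f_\rho,\lambda)=O(\lambda^\beta)$. For $s<2$, the squared error is of order $m^{-\beta/(\beta+s/2)}$ after clipping [7], and of order $m^{-\beta/\max\{1,\beta+s/2\}}$, up to logarithms, without clipping [8]. The capacity-free rate is $m^{-\beta/(1+\beta)}$ [9]. For least squares over a general bounded class containing $f_\rho$, the classical bounds are $m^{-2/(2+s)}$, $m^{-1/2}\log m$ and $m^{-1/s}$ for $s<2$, $s=2$ and $s>2$, respectively [10, 11].

We find the exact worst-case order of the error of (1) for all $(q,s,\beta)$. In the special cases just listed, the polynomial exponents of our upper bounds are the known ones. To our knowledge, the general formula, its two logarithmic corrections, and the lower bounds matching it in every regime are new. The lower bounds show that no better rate can be derived for (1) from the hypotheses of [1].

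Section 2 states the results. Section 3 gives a deterministic perturbation inequality, from which Section 4 derives the sample error. The upper bounds are completed in Section 5, and the lower bounds are proved in Section 6.

We put $q'=q/(q-1)$, $\langle u,v\rangle_m=\frac1m\sum_iu_iv_i$ and $\|u\|_m^2=\langle u,u\rangle_m$. In these expressions a function stands for its vector of values at $x_1,\dots,x_m$. Positive constants $c,C$ may change from line to line and depend only on the constants in the hypotheses. We write $A\sim B$ if $cB\le A\le CB$.

## 2. Notions and Results

### 2.1. The RKBSs

Throughout, $\mathcal B$ is an RKBS of continuous functions on $X$, with closed unit ball $\mathcal B_1$, dual $(\mathcal B^*,\|\cdot\|_*)$ and kernel $K$. Thus $K(\cdot,x)\in\mathcal B^*$ is evaluation at $x$. We assume

**(A1)** $\|K(\cdot,x)\|_*\le k$ for all $x$, that is, $\|f\|_\infty\le k\|f\|$.

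The norm continuity of $x\mapsto K(\cdot,x)$ required in [1] is not needed. The following spaces will turn out to be extremal.

**Example 1.** Let $q\ge2$ and $0<s\le\infty$. Choose a compact space $X_0$, functions $\varphi_I$ and weights $w_I$ as follows.

- *Haar case, $2=s<q$.* Let $X_0=\{0,1\}^{\mathbb N}$. The index $I$ runs over the cylinders obtained by fixing the first $j\ge0$ digits, and $j$ is called the level of $I$. The function $\varphi_I$ equals $1$ and $-1$ on the two halves of $I$ and vanishes elsewhere. Put $w_I=2^{-j(1/2-1/q)}$.
- *Diagonal case, all other $(q,s)$.* Let $X_0=\{0\}\cup\{1/n:n\ge1\}$, and let $\varphi_n$ be the indicator of $1/n$. Put $w_n=n^{1/q-1/s}$ if $s<q$, and $w_n=(\log(n+1))^{-1/s}$ if $s\ge q$.

Let $X$ be the disjoint union of $X_0$ and $[-1,1]^2$, and extend each $\varphi_I$ by zero. To $(\alpha,a,b)\in\ell^q\times\mathbb R^2$ associate the function

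$$f=\sum_I\alpha_Iw_I\varphi_I\ \text{ on }X_0,\qquad f(v_1,v_2)=av_1+bv_2\ \text{ on }[-1,1]^2.$$

The series converges uniformly, and $f$ determines its coefficients. Let $\mathcal B^{q,s}$ be the space of these functions, normed by

$$\|f\|^q=\|\alpha\|_q^q+|a|^q+|b|^q+(\|\alpha\|_q+|a|)^q.\tag{2}$$

This space is reflexive and satisfies (A1). Its dual is realized by the functions with coefficients in $\ell^{q'}\times\mathbb R^2$. The kernel is $\sum_Iw_I^2\varphi_I(x)\varphi_I(x')$ on $X_0$, the dot product on the square, and zero between the two parts. If $s<\infty$, the series converges uniformly over the unit ball as well, so $x\mapsto K(\cdot,x)$ is norm continuous.

### 2.2. The Uniform Convexity

Our second hypothesis is $q$-uniform convexity, where $q\ge2$:

**(A2)** $\|(f+g)/2\|\le1-c_0\|f-g\|^q$ for all $f,g\in\mathcal B_1$.

Exponents $q<2$ are impossible in dimension at least two. Under (A2), $\mathcal B$ is reflexive and (1) has a unique solution. Countably many evaluations separate its elements, so $\mathcal B$ is also separable, and the suprema below are measurable.

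Moreover, $\mathcal B^*$ has type $q'$ [16, Section 1.e]. Hence, if $\gamma=(\gamma_i)$ is a standard Gaussian vector in $\mathbb R^m$ and $\|v_i\|_*\le\eta$, then

$$E\Big\|\frac1m\sum_{i=1}^m\gamma_iv_i\Big\|_*^{q'}\le C(\eta m^{-1/q})^{q'}.\tag{3}$$

The space $\mathcal B^{q,s}$ satisfies (A2). To see this, apply Clarkson's inequality to the first three terms of (2) and convexity to the last. Since $\|f\|$ is at most twice the $\ell^q$ norm of $(\alpha,a,b)$, we get

$$\Big\|\frac{f+g}2\Big\|^q+\Big(\frac{\|f-g\|}4\Big)^q\le\frac{\|f\|^q+\|g\|^q}2 .$$

This gives (A2) with $c_0=4^{-q}/q$.

### 2.3. Main Results

Let $\mathcal N(\eta)$ be the least number of closed balls of radius $\eta$ in $C(X)$ that cover $\mathcal B_1$. This is the covering number used in the proofs of [1]. For $0<s<\infty$, our last hypothesis is

**(A3)** $\log\mathcal N(\eta)\le c_s\eta^{-s}$ for all $\eta>0$.

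The value $s=\infty$ means that no covering condition is imposed, and then $1/s=0$. For $s\ge2$ define

$$W_m=\begin{cases}m^{-1/2}(\log m)^{1-1/q},&2=s<q,\\ m^{-1/s},&2<s<q,\\ m^{-1/q}(\log m)^{-1/s},&q\le s\le\infty.\end{cases}$$

Define further

$$\begin{aligned}V&=(m\lambda^{s/q})^{-1/(1+s/2-s/q)},&\omega&=1/m,&&\text{if }s<2,\\ V&=(W_m^q/\lambda)^{1/(q-1)}+m^{-3/4},&\omega&=W_m^2\log^4m,&&\text{if }s\ge2.\end{aligned}$$

**Theorem 2.** *Assume (A1)–(A3). Let $\lambda>0$ and $0<\delta<1$, and put*

$$t=\log\frac4\delta,\qquad D=D_q\Big(f_\rho,\frac\lambda q\Big),\qquad S=D+V+\frac tm\Big(1+\Big(\frac D\lambda\Big)^{2/q}\Big).$$

*Then, with confidence $1-\delta$,*

$$\|f_z-f_\rho\|_\rho^2\le C\Big[S+\Big(\omega+\frac tm\Big)\Big(\frac S\lambda\Big)^{2/q}\Big].\tag{4}$$

*For any fixed $\eta>0$, the same statement holds with $V$ replaced by*

$$V_\eta=\frac{\mathcal N(\eta)}m+\Big(\frac{\eta^q}{m\lambda}\Big)^{1/(q-1)}.$$

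For $0<\beta\le1$, put $\kappa=(1-\beta)/(q\beta)$ and

$$\varepsilon_m=\begin{cases}m^{-1/\max\{1+2\kappa,\ 1+s/2+s\kappa\}},&s<2,\\ W_m^{1/(1+\kappa)},&s\ge2.\end{cases}\tag{5}$$

**Theorem 3.** *Assume (A1)–(A3), and suppose $D_q(f_\rho,\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$. Choose $\lambda=\varepsilon_m^{1/\beta}$. Then, for each $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_z-f_\rho\|_\rho^2\le C\Big(\log\frac4\delta\Big)^{1+2/q}\varepsilon_m.$$

**Theorem 4.** *Let $q\ge2$ and $0<s\le\infty$. The space $\mathcal B^{q,s}$ satisfies (A1)–(A3). For each $\beta\in(0,1]$ there is $c>0$ with the following property. For every sufficiently large $m$, there is a distribution $\rho$ with $|y|\le1$ and $D_q(f_\rho,\lambda)\le\lambda^\beta$ for all $\lambda>0$, such that*

$$\operatorname{Prob}\Big\{\inf_{\lambda>0}\|f_{z,\lambda}-f_\rho\|_\rho^2\ge c\,\varepsilon_m\Big\}\ge\frac1{40}.$$

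Several comments are in order.

(i) *Comparison of rates.* With $D_q$ of order $\lambda^\beta$ and the best $\lambda$, Theorem 4 of [1] gives the squared error $m^{-2/((2+s)(q+1)(1+2\kappa))}$. The exponent of $1/m$ in (5) is always at least three times as large. For $q=4$ and $s=\beta=1$, the rate $m^{-2/15}$ becomes $m^{-2/3}$.

(ii) *Comparison at fixed $\lambda$ and $\delta$.* For $s<\infty$, let

$$\Delta=\lambda^{-2}\big(1+(D/\lambda)^{2/q}\big)\big(t/m+m^{-2/(2+s)}\big).$$

The square of the bound in [1] has order $D+\Delta^{1/(q-1)}$. Suppose $\lambda,\Delta\le1$. The definitions give $\omega\le Cm^{-2/(2+s)}$ and $V\le C\lambda\Delta^{1/(q-1)}$; for $s<2$, use $1+s/2-s/q\le q-1$. Hence $S/\lambda\le D/\lambda+C$, and (4) is at most $C(D+\lambda\Delta^{1/(q-1)})$. The sample term thus gains at least a factor $\lambda$.

(iii) *Comparison with the entropy rate.* The usual entropy rate for this problem, attained by least squares over a clipped net, is $m^{-1/(1+s/2+s\kappa)}$. For $s<q$, scheme (1) achieves it in the worst case exactly when $s<2$ and $\kappa\le s/(4-2s)$. For $2=s<q$, it loses precisely the factor $(\log m)^{(1-1/q)/(1+\kappa)}$. For $q=2\le s$, it is strictly faster. For example, $q=s=2$ and $\beta=1$ give $(m\log m)^{-1/2}$.

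(iv) *Scope.* Theorem 4 covers every rule for selecting $\lambda$, even one that knows $\rho$. It is a worst-case statement: $\rho$ depends on $m$, and particular spaces may allow faster rates. We do not claim that the power of $\log(4/\delta)$ in Theorem 3 is optimal.

## 3. Robustness

Let $f^{(\rho)}$ attain the infimum defining $D=D_q(f_\rho,\lambda/q)$. We bound the change in the solution when $\rho$ is replaced by the sample. Put $\xi_i=y_i-f_\rho(x_i)$ and

$$A(f)=\|f-f_\rho\|_m^2+\frac\lambda q\|f\|^q,\qquad Q(u)=\|u\|_m^2+\lambda\|u\|^q,$$

$$\Phi(\zeta)=\sup_{u\in\mathcal B}\{\langle\zeta,u\rangle_m-Q(u)\},\qquad\zeta\in\mathbb R^m.$$

The function $\Phi$ is a penalized form of the offset complexity of [12]. The next result is a version of the basic inequality for penalized least squares [11].

**Theorem 5.** *For every sample,* $Q(f_z-f^{(\rho)})\le C\big(A(f^{(\rho)})+\Phi(\xi)\big)$.

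We first record the properties of $\Phi$. Since $q\ge2$,

$$Q(\tau u)\ge\tau^2Q(u)\qquad(\tau\ge1).\tag{6}$$

**Lemma 6.** *The function $\Phi$ is nonnegative and convex, $\Phi(0)=0$, and $\Phi(\tau\zeta)\le\tau^2\Phi(\zeta)$ for $\tau\ge1$. Moreover, $\sqrt\Phi$ is $1$-Lipschitz for $\|\cdot\|_m$.*

*Proof.* The first three claims are immediate. The fourth follows from (6) on substituting $\tau u$ for $u$.

By reflexivity, the supremum defining $\Phi(\zeta)$ is attained at some $u$. Differentiating along the ray through $u$ gives $\langle\zeta,u\rangle_m=2\|u\|_m^2+q\lambda\|u\|^q$. Hence $\Phi(\zeta)\ge\|u\|_m^2$, and

$$\Phi(\zeta)-\Phi(\zeta')\le\langle\zeta-\zeta',u\rangle_m\le\|\zeta-\zeta'\|_m\sqrt{\Phi(\zeta)}.$$

If $\Phi(\zeta)>\Phi(\zeta')$, divide by $\sqrt{\Phi(\zeta)}+\sqrt{\Phi(\zeta')}$. The other case is symmetric. ∎

*Proof of Theorem 5.* Let $u=f_z-f^{(\rho)}$. By (1), $A(f_z)\le A(f^{(\rho)})+2\langle\xi,u\rangle_m$. The triangle inequality then gives

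$$Q(u)\le q2^{q-1}\big(A(f_z)+A(f^{(\rho)})\big)\le q2^q\big(A(f^{(\rho)})+\langle\xi,u\rangle_m\big).$$

With $\tau=q2^{q+1}$, we obtain

$$Q(u)=2Q(u)-Q(u)\le\tau A(f^{(\rho)})+\Phi(\tau\xi)\le\tau A(f^{(\rho)})+\tau^2\Phi(\xi).\qquad∎$$

## 4. Sample Error

**Theorem 7.** *In the setting of Theorem 2, with either $V$ or $V_\eta$, the inequality $Q(f_z-f^{(\rho)})\le CS$ holds with probability at least $1-3e^{-t}$.*

The proof uses three lemmas, in which $x_1,\dots,x_m$ are arbitrary fixed points. The first is the source of the logarithmic gain for $s\ge q$. It uses a greedy selection familiar from kernel interpolation [18].

**Lemma 8.** *If $\mathcal N(\eta)<\infty$, there is a subspace $F\subset\mathcal B^*$ with $\dim F\le\mathcal N(\eta)$ and $\operatorname{dist}(K(\cdot,x),F)\le2\eta$ for all $x\in X$.*

*Proof.* For as long as possible, choose $p_j\in X$ and $f_j\in\mathcal B_1$ with $f_j(p_i)=0$ for $i<j$ and $|f_j(p_j)|>2\eta$. For $i<j$ we have $|f_i(p_i)-f_j(p_i)|>2\eta$. No ball of radius $\eta$ in $C(X)$ contains two of the $f_j$, so the process stops after at most $\mathcal N(\eta)$ steps.

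Let $F$ be the span of the $K(\cdot,p_j)$. On the subspace of functions vanishing at all $p_j$, every evaluation has norm at most $2\eta$. The annihilator of this subspace is $F$, so the Hahn–Banach theorem gives the claim. ∎

**Lemma 9.** *Let $2\le s<q$ and $G=\sup_{f\in\mathcal B_1}\langle\gamma,f\rangle_m$. Then $EG^2\le CW_m^2$.*

*Proof.* The Gaussian Poincaré inequality gives $\operatorname{Var}G\le k^2/m$, so it suffices to bound $EG$. If $s>2$, Dudley's entropy integral, truncated at $\eta=km^{-1/s}$, gives

$$EG\le C\eta+Cm^{-1/2}\int_\eta^kv^{-s/2}\,dv\le Cm^{-1/s}.$$

Let $s=2$, and put $T=\{(f(x_i))_i:f\in\mathcal B_1\}$. This is the unit ball of a quotient of $\mathcal B$, so its gauge satisfies (A2). Let $e_n$ be the infimum of the radii for which fewer than $2^{2^n}$ balls of $\|\cdot\|_m$ cover $T$. Talagrand's theorem on $q$-convex bodies ([13, Section 4.1]; see also [14, Sections 1 and 4]) states that

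$$\sqrt m\,EG\le C(q,c_0)\Big(\sum_{n\ge0}(2^{n/2}e_n)^{q'}\Big)^{1/q'}.$$

By (A3), $2^{n/2}e_n\le C$, so the indices with $2^n\le m^2$ contribute at most $C\log m$ to the sum. For the other indices, comparison of volumes gives $e_n\le C2^{-2^n/m}\le C2^{-2^{n/2}}$, so they contribute at most $C$. ∎

**Lemma 10.** *We have $E\Phi(\gamma)\le C(V+1/m)$. Also, $E\Phi(\gamma)\le CV_\eta$ for every $\eta>0$.*

*Proof.* We use the elementary bound

$$\sup_{R\ge0}(HR-\lambda R^q)\le H^{q'}\lambda^{-1/(q-1)}\qquad(H\ge0).\tag{7}$$

*The bound by $V_\eta$.* We may assume $\mathcal N(\eta)<\infty$. By Lemma 8, write $K(\cdot,x_i)=u_i+v_i$ with $u_i\in F$ and $\|v_i\|_*\le2\eta$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\{(u_i(f))_i:f\in\mathcal B\}$. Its rank is at most $\mathcal N(\eta)$. Since $\gamma-\Pi\gamma$ is orthogonal to this subspace,

$$\langle\gamma,f\rangle_m\le\|\Pi\gamma\|_m\|f\|_m+H\|f\|,\qquad H=\Big\|\frac1m\sum_i(\gamma-\Pi\gamma)_iv_i\Big\|_*.$$

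The vector $\Pi\gamma$ is centered and independent of $\gamma-\Pi\gamma$. Jensen's inequality and (3) therefore give $EH^{q'}\le C(\eta m^{-1/q})^{q'}$. By (7),

$$E\Phi(\gamma)\le\tfrac14E\|\Pi\gamma\|_m^2+\lambda^{-1/(q-1)}EH^{q'}\le CV_\eta.$$

*The case $s\ge q$.* If $s=\infty$, take $\eta=k$, so that $\mathcal N(\eta)=1$. Otherwise take $\eta=(4c_s/\log m)^{1/s}$, so that $\mathcal N(\eta)\le m^{1/4}$. In both cases $V_\eta\le CV$.

*The case $2\le s<q$.* Apply (7) with $H=G$, and use Lemma 9 together with $q'\le2$.

*The case $s<2$.* Let $H=\sup\{\langle\gamma,u\rangle_m:Q(u)\le V\}$. If $Q(u)>V$, then (6) gives $\langle\gamma,u\rangle_m\le H\sqrt{Q(u)/V}$. Hence

$$\Phi(\gamma)\le\max\{H,H^2/(4V)\}\le V+H^2/(4V).$$

If $Q(u)\le V$, then $\|u\|_m\le\sqrt V$ and $\|u\|\le(V/\lambda)^{1/q}$. By Dudley's bound and the definition of $V$,

$$EH\le Cm^{-1/2}(V/\lambda)^{s/(2q)}\int_0^{\sqrt V}v^{-s/2}\,dv\le CV.$$

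Since $\operatorname{Var}H\le V/m$, the claim follows. ∎

*Proof of Theorem 7.* Condition on $x_1,\dots,x_m$. The $\xi_i$ are independent and centered, and each lies in an interval of length $2M$. Let $\xi'$ be an independent copy of $\xi$, and let $\sigma$ be a vector of independent random signs. Symmetrization, contraction, Jensen's inequality and Lemma 6 give

$$E\Phi(\xi)\le E\Phi(\xi-\xi')\le E\Phi(2M\sigma)\le E\Phi\big(2M\sqrt{\pi/2}\,\gamma\big)\le CE\Phi(\gamma).$$

Talagrand's concentration inequality [17, Theorem 7.12] applies to a Euclidean $1$-Lipschitz function with convex sublevel sets, evaluated at independent variables lying in intervals of length $\ell$. It states that the function exceeds its median by more than $2\ell\sqrt t$ with probability at most $2e^{-t}$. By Lemma 6 we may apply it to $\sqrt{m\Phi}$. A median of $\Phi(\xi)$ is at most $2E\Phi(\xi)$. Thus, by Lemma 10, with probability at least $1-2e^{-t}$,

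$$\Phi(\xi)\le4E\Phi(\xi)+32M^2t/m\le C(V+t/m).$$

The same holds with $V_\eta$. The last bound does not depend on the $x_i$, so it holds unconditionally.

Next, $\|f^{(\rho)}\|^q\le qD/\lambda$, and therefore $(f^{(\rho)}-f_\rho)^2\le C(1+(D/\lambda)^{2/q})$ pointwise. The variance of a nonnegative variable is at most its mean times its upper bound. Bernstein's inequality thus gives, with probability at least $1-e^{-t}$,

$$A(f^{(\rho)})\le2D+C\frac tm\big(1+(D/\lambda)^{2/q}\big).$$

Theorem 5 completes the proof. ∎

## 5. Learning Rates

It remains to pass from the empirical norm to $\|\cdot\|_\rho$. As in the small-ball method [19], only a one-sided comparison is needed.

**Lemma 11.** *Let $t\ge1$. With probability at least $1-e^{-t}$, every $u\in\mathcal B$ satisfies*

$$\|u\|_\rho^2\le C\|u\|_m^2+C(\omega+t/m)\|u\|^2.$$

*Proof.* By homogeneity, it suffices to treat $u\in\mathcal B_1$.

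Suppose $s<2$, and let $\mu_m$ be the empirical measure of the $x_i$. For $j\ge1$, put $\eta_j=k2^{-j}$ and choose an $(\eta_j/4)$-net $\mathcal H_j$ of $\mathcal B_1$ in $C(X)$ with $\log|\mathcal H_j|\le C2^{js}$. Put $t_j=t+j+\log|\mathcal H_j|$.

For a fixed measurable set $U$, the binomial lower tail bound gives $\rho_X(U)\le2\mu_m(U)+2t_j/m$ with probability at least $1-e^{-t_j}$. Apply this to all sets $\{|h|>3\eta_j/4\}$ with $h\in\mathcal H_j$ and $j\ge1$. With probability at least $1-e^{-t}$, we obtain

$$\rho_X\{|u|>\eta_j\}\le2\mu_m\{|u|>\eta_j/2\}+2t_j/m\qquad(u\in\mathcal B_1,\ j\ge1).$$

For real $v$ with $|v|\le k$,

$$v^2\le4\sum_j\eta_j^2\mathbf 1_{\{|v|>\eta_j\}},\qquad\sum_j\eta_j^2\mathbf 1_{\{|v|>\eta_j/2\}}\le\frac{16}3v^2.$$

Hence $\|u\|_\rho^2\le43\|u\|_m^2+\frac8m\sum_j\eta_j^2t_j$. The series is at most $Ct$ because $s<2$.

Suppose $s\ge2$, and let

$$\mathfrak R=\sup_{x_1,\dots,x_m}E\sup_{u\in\mathcal B_1}|\langle\sigma,u\rangle_m|.$$

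We use the theorem of Srebro, Sridharan and Tewari on smooth nonnegative losses [15, Theorem 1]. For the loss $u(x)^2\le k^2$, it gives, with probability at least $1-e^{-t}$,

$$\|u\|_\rho^2\le2\|u\|_m^2+C(\mathfrak R^2\log^3m+k^2t/m)\qquad(u\in\mathcal B_1).$$

Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. For $s<q$, Lemma 9 therefore gives $\mathfrak R\le CW_m$. For $s\ge q$, (3) gives $\mathfrak R\le Cm^{-1/q}\le CW_m\sqrt{\log m}$. In both cases $\mathfrak R^2\log^3m\le C\omega$. ∎

*Proof of Theorem 2.* The conclusions of Theorem 7 and Lemma 11 hold together with probability at least $1-4e^{-t}=1-\delta$. On this event, $u=f_z-f^{(\rho)}$ satisfies $\|u\|_m^2\le CS$ and $\|u\|^2\le C(S/\lambda)^{2/q}$. Insert these bounds in Lemma 11, and use $\|f_z-f_\rho\|_\rho^2\le2D+2\|u\|_\rho^2$. ∎

*Proof of Theorem 3.* Write $\varepsilon=\varepsilon_m\le1$. Then $\lambda=\varepsilon^{1+q\kappa}$ and $D\le c_\beta\varepsilon$. We claim that

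$$V\le C\varepsilon,\qquad\omega\varepsilon^{-2\kappa}\le C\varepsilon.\tag{8}$$

For $s<2$, these follow from $1/m\le\varepsilon^{1+s/2+s\kappa}$ and $1/m\le\varepsilon^{1+2\kappa}$, respectively. For $s\ge2$, we have $W_m=\varepsilon^{1+\kappa}$, so

$$W_m^q/\lambda=\varepsilon^{q-1},\qquad m^{-3/4}\le CW_m\le C\varepsilon,\qquad\omega\varepsilon^{-2\kappa}=\varepsilon^2\log^4m\le C\varepsilon.$$

This proves (8). Since $1/m\le\omega$, it follows that $S\le Ct\varepsilon$ and $(S/\lambda)^{2/q}\le Ct^{2/q}\varepsilon^{-2\kappa}$. Now apply (4) and (8). ∎

## 6. Lower Bounds

In this section $\mathcal B=\mathcal B^{q,s}$. Conditions (A1) and (A2) were checked in Section 2. The covering estimate belongs to the classical theory of diagonal operators [20, 21], and we include a direct proof.

**Lemma 12.** *If $s<\infty$, then $\mathcal B^{q,s}$ satisfies (A3).*

*Proof.* The restrictions to the square form a bounded two-dimensional set, so it suffices to cover the restrictions to $X_0$. Let $0<\eta\le1$, $T=\eta^{-s}$ and $p=q/s-1$.

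We shall choose steps $\eta_I>0$ with $\sum_I\eta_I|\varphi_I|\le C\eta$. For $\|\alpha\|_q\le1$, round $\alpha_Iw_I$ toward zero to $\nu_I\eta_I$, where $\nu_I\in\mathbb Z$. The uniform error is at most $C\eta$, and $|\nu_I|\eta_I/w_I\le|\alpha_I|$.

In each case below, this implies $\sum_I\tau_I|\nu_I|\le2T$ for the stated $\tau_I>0$. The number of such integer vectors is at most

$$e^{2T}\prod_I\sum_{\nu\in\mathbb Z}e^{-\tau_I|\nu|}=e^{2T}\prod_I\coth(\tau_I/2).$$

It therefore suffices to show that $\Sigma:=\sum_I\log\coth(\tau_I/2)\le CT$.

*Diagonal case, $s<q$.* Take $\eta_n=\eta$ and $\tau_n=T(\eta/w_n)^q=(n/T)^p$. Then $\Sigma\le T\int_0^\infty\log\coth(v^p/2)\,dv\le CT$.

*Diagonal case, $s\ge q$.* Take $\eta_n=\eta$. Since $\sum_n|\alpha_n|^s\le1$, we may take $\tau_n=2T(\eta/w_n)^s=2\log(n+1)$. Then $\Sigma\le C$.

*Haar case.* For $I$ of level $j$, put $v_j=2^j/T$ and $\eta_I=\eta\min\{v_j,1/v_j\}^{p/(2q)}$. Summed over the levels, these steps give at most $C\eta$. Take

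$$\tau_I=T(\eta_I/w_I)^q=\min\{v_j^{3p/2},v_j^{p/2}\}.$$

There are $Tv_j$ indices of level $j$, and $(v_j)$ is geometric with ratio $2$. Hence

$$\Sigma=T\sum_jv_j\log\coth\big(\tfrac12\min\{v_j^{3p/2},v_j^{p/2}\}\big)\le CT.\qquad∎$$

*Proof of Theorem 4.* Let $m$ be large, and put $\varepsilon=\varepsilon_m$ and $R=\varepsilon^{-\kappa}\ge1$. In each construction, $f_\rho$ has a version in $\mathcal B$ with

$$\|f_\rho\|_\rho^2\le\varepsilon,\qquad\|f_\rho\|\le R.\tag{9}$$

Testing the $K$-functional with $0$ and with $f_\rho$ then gives, for all $\lambda>0$,

$$D_q(f_\rho,\lambda)\le\min\{\varepsilon,\lambda R^q\}\le\varepsilon^{1-\beta}(\lambda R^q)^\beta=\lambda^\beta.$$

Let $(\alpha,a,b)$ be the coefficients of $f_{z,\lambda}$, and put $Y_I=\sum_iy_i\varphi_I(x_i)$. We shall use that (2) is strictly increasing in the absolute value of each coefficient. None of the events below depends on $\lambda$.

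**Case 1: $s<2$ and $\varepsilon^{1+2\kappa}=1/m$.** Here $R^2/m=\varepsilon$. The error comes from a rare point, a device known from linear prediction [22]. Let $\rho$ give

- mass $\varepsilon$ to $x=(1/R,0)$, $y=1/2$;
- mass $1/m$ to $x=(1,-1)$, $y=0$;
- the remaining mass to $x=(0,0)$, $y=0$.

Then $f_\rho$ has coefficients $(0,R/2,R/2)$, and (9) holds. With probability $(1-1/m)^m\ge1/4$, the point $(1,-1)$ is not sampled. On that event $b=0$ for every $\lambda$, and

$$\|f_{z,\lambda}-f_\rho\|_\rho^2=\varepsilon\big[(a/R-1/2)^2+(a/R)^2\big]\ge\varepsilon/8.$$

**Case 2: $s<2$ and $\varepsilon^{1+s/2+s\kappa}=1/m$.** We use a standard testing argument. Let $N=\lceil m\varepsilon\rceil\le2m\varepsilon$ and $r=c_1\sqrt\varepsilon$. Let $x$ be uniform on $\{1/n:n\le N\}$, and let $y\in\{-1,1\}$ have conditional mean $r$. Then

$$\|f_\rho\|\le2^{1/q}rN^{1/s}\le2^{1/q+1/s}c_1R.$$

Thus (9) holds for a small constant $c_1\le1/\sqrt5$.

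Fix $n\le N$, and modify $\rho$ by making $y$ symmetric at $1/n$. Under the modified law, $Y_n\le0$ with probability at least $1/2$. The $\chi^2$ divergence of the original sample law from the modified one is

$$(1+r^2/N)^m-1\le e^{1/5}-1<1/4.$$

Their total variation distance is therefore at most $1/4$, and $\operatorname{Prob}\{Y_n\le0\}\ge1/4$ under $\rho$. Consequently, with probability at least $1/8$, at least $N/8$ of the indices $n\le N$ satisfy $Y_n\le0$.

For such an index, $\alpha_n\le0$ for every $\lambda$. Indeed, replacing a positive $\alpha_n$ by zero would lower the norm without raising the empirical risk. Hence $\|f_{z,\lambda}-f_\rho\|_\rho^2\ge r^2/8$.

**Case 3: $s\ge2$.** Here $\varepsilon/R=W_m$. We show that the last term of (2) forces the scheme either to discard the signal or to fit the noise.

Choose $N=2^J$ with $m/2<N\le m$. In the diagonal case, let $P=\{1/n:N<n\le2N\}$. In the Haar case, let $P$ contain one point from each cylinder of level $J$. Let $c_1\in(0,1/2]$ be a constant fixed below, and define $\rho$ as follows.

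- With probability $1/2$, $x$ is uniform on $P$ and $y$ is an independent random sign.
- With probability $1/2$, $x=(\sqrt\varepsilon/R,0)$ and $y=c_1\sqrt\varepsilon$.

Then $f_\rho$ has coefficients $(0,c_1R,0)$, and (9) holds.

*A test function.* We define $d_I\ge0$ with $\sum_Id_I^q=1$. In the diagonal case, put $d_n=N^{-1/q}$ for $N<n\le2N$. In the Haar case, let $L=\lceil\log_2(1/\varepsilon)\rceil$, so that $L\sim\log m$ and $L\le J$ for large $m$, and put $d_I=(L2^j)^{-1/q}$ on the levels $J-L\le j<J$. All other $d_I$ are zero. Set

$$g=\sum_Id_I\operatorname{sgn}(Y_I)w_I\varphi_I,\qquad v_I=EY_I^2,\qquad\Gamma=\frac1m\sum_Id_Iw_I\sqrt{v_I}.$$

Consider the indices with $d_I>0$. In the diagonal case, $d_nw_n\sim W_m$ and $v_n=m/(2N)$. In the Haar case, $d_Iw_I=L^{-1/q}2^{-j/2}$ and $v_I=m2^{-j-1}$, so that

$$\Gamma=L^{1-1/q}/\sqrt{2m},\qquad\|g\|_\infty\le C2^{-(J-L)/2}\le C(m\varepsilon)^{-1/2}.$$

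In both cases,

$$v_I\ge\tfrac12,\qquad\Gamma\sim W_m,\qquad\|g\|_\infty\le CW_m/\sqrt\varepsilon.\tag{10}$$

*An event of positive probability.* Each $Y_I$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Thus $EY_I^4\le v_I+3v_I^2\le5v_I^2$ when $d_I>0$, and Hölder's inequality gives $E|Y_I|\ge\sqrt{v_I/5}$. The variable

$$\langle y,g\rangle_m=\frac1m\sum_Id_Iw_I|Y_I|$$

therefore has mean at least $\Gamma/\sqrt5$. By Minkowski's inequality, its second moment is at most $\Gamma^2$. The Paley–Zygmund inequality shows that, with probability at least $1/20$,

$$\langle y,g\rangle_m\ge c_2W_m,\tag{11}$$

where $c_2>0$ does not depend on $c_1$. Fix $c_1=\min\{1/2,c_2/4\}$.

Let $n_x$ be the number of sample points equal to $x$. Since $E\sum_{x\in P}n_x^2\le m$, the inequality $\sum_{x\in P}n_x^2\le40m$ fails with probability at most $1/40$. We work on the event where both it and (11) hold, which has probability at least $1/40$. Since $f_\rho$ vanishes on $P$, the Cauchy–Schwarz inequality gives

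$$\langle f,g\rangle_m\le\frac{\|g\|_\infty}m\sum_{x\in P}n_x|f(x)|\le9\|g\|_\infty\|f-f_\rho\|_\rho\qquad(f\in\mathcal B).\tag{12}$$

*The two alternatives.* Fix any $\lambda>0$. We have $0\le a\le c_1R$, since otherwise projecting $a$ onto this interval would lower the objective in (1). If $a=0$, then $\|f_{z,\lambda}-f_\rho\|_\rho^2\ge c_1^2\varepsilon/2$.

Suppose $a>0$. Stationarity in $a$ gives

$$\lambda\big(a^{q-1}+(\|\alpha\|_q+a)^{q-1}\big)\le2c_1\sqrt\varepsilon\cdot\frac{\sqrt\varepsilon}R=2c_1W_m.$$

Replacing $f_{z,\lambda}$ by $f_{z,\lambda}+\tau g$, with $\tau>0$, increases $\|\alpha\|_q$ by at most $\tau$ and cannot decrease the objective. Letting $\tau\downarrow0$, we get

$$2\langle y-f_{z,\lambda},g\rangle_m\le\lambda\big(\|\alpha\|_q^{q-1}+(\|\alpha\|_q+a)^{q-1}\big)\le4c_1W_m.$$

By (11), $\langle f_{z,\lambda},g\rangle_m\ge c_2W_m/2$. Together with (10) and (12), this yields $\|f_{z,\lambda}-f_\rho\|_\rho\ge c\sqrt\varepsilon$.

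The three cases exhaust (5), and the theorem is proved. ∎

## References

[1] B. Sheng and P. Ye, "The learning rates of regularized regression based on reproducing kernel Banach spaces," *Abstract and Applied Analysis*, Article ID 694181, 2013.

[2] H. Zhang, Y. Xu, and J. Zhang, "Reproducing kernel Banach spaces for machine learning," *Journal of Machine Learning Research*, vol. 10, 2009.

[3] H. Liu, B. Sheng, and P. Ye, "The improved learning rate for regularized regression with RKBSs," *International Journal of Machine Learning and Cybernetics*, vol. 8, 2017.

[4] P. L. Combettes, S. Salzo, and S. Villa, "Regularized learning schemes in feature Banach spaces," *Analysis and Applications*, vol. 16, 2018.

[5] D. K. Joseph and M. P. Rajan, "Convergence analysis of statistical inverse problems on reproducing kernel Banach spaces," arXiv:2608.16404, 2026.

[6] M. Schölpple, F. Liu, and I. Steinwart, "Self-regularized learning methods," arXiv:2603.17160, 2026.

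[7] I. Steinwart, D. Hush, and C. Scovel, "Optimal rates for regularized least squares regression," *Proceedings of COLT*, 2009.

[8] S. Fischer and I. Steinwart, "Sobolev norm learning rates for regularized least-squares algorithms," *Journal of Machine Learning Research*, vol. 21, 2020.

[9] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Computation*, vol. 15, 2003.

[10] L. Birgé and P. Massart, "Rates of convergence for minimum contrast estimators," *Probability Theory and Related Fields*, vol. 97, 1993.

[11] S. van de Geer, *Empirical Processes in M-Estimation*, Cambridge University Press, 2000.

[12] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: localization through offset Rademacher complexity," *Proceedings of COLT*, 2015.

[13] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[14] R. van Handel, "Chaining, interpolation, and convexity," *Journal of the European Mathematical Society*, vol. 20, 2018; arXiv:1508.05906.

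[15] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *Advances in Neural Information Processing Systems*, vol. 23, 2010; extended version, arXiv:1009.3896.

[16] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[18] S. De Marchi, R. Schaback, and H. Wendland, "Near-optimal data-independent point locations for radial basis function interpolation," *Advances in Computational Mathematics*, vol. 23, 2005.

[19] S. Mendelson, "Learning without concentration," *Journal of the ACM*, vol. 62, 2015.

[20] B. Carl, "Entropy numbers of diagonal operators with an application to eigenvalue problems," *Journal of Approximation Theory*, vol. 32, 1981.

[21] T. Kühn, "Entropy numbers of general diagonal operators," *Revista Matemática Complutense*, vol. 18, 2005.

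[22] O. Shamir, "The sample complexity of learning linear predictors with the squared loss," *Journal of Machine Learning Research*, vol. 16, 2015.
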